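# Limits of Fast TreeSHAP: Explaining a Trained Random Forest Takes Time Nearly Linear in Its Number of Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree ensemble makes a prediction by visiting one leaf per tree, but TreeSHAP explains it by visiting every leaf. Fast TreeSHAP and its successors reduce the work per leaf, partly through pre-computation. We show that the dependence on the number of leaves is unavoidable, even for the forests that training typically produces and for random samples. Take any training set with $n$ rows and $n^{\Omega(1)}$ features, and grow a random forest with feature subsampling, giving $T$ trees with $L$ leaves on average. Assume the Orthogonal Vectors Hypothesis and a simple non-degeneracy condition on the forest. Then no algorithm with polynomial-time pre-computation explains a random sample in time $(TL)^{1-\varepsilon}$, even with success probability $n^{-o(1)}$. For classification forests this already holds at additive error $1/(Tn^3)$. At a smaller inverse-polynomial error, explaining $M$ random samples together requires time $M(TL)^{1-o(1)}$. TreeSHAP matches both bounds up to factors polynomial in the depth and $\log n$.

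## 1 Introduction

SHAP values [2] are a standard way to interpret individual predictions, and TreeSHAP [3] computes them for tree ensembles. For $T$ trees with $L$ leaves and depth $D$, a prediction costs $O(TD)$, while TreeSHAP costs $O(TLD^2)$. Since $L$ can be as large as $2^D$, explanation can dominate the cost of a modeling pipeline.

Yang [1] observed that one model is typically explained on millions of samples. Fast TreeSHAP v2 therefore splits the work into a **Prep** step, which sees only the model, and a **Score** step, which costs $O(TLD)$ per sample. This removes a factor $D$ and raises a larger question: can a better Prep step, or work shared between samples, remove part of the factor $TL$?

A worst-case lower bound would leave most of this question open. A random forest is grown from data by a randomized procedure, and the samples are not chosen by an adversary. Randomness often makes such problems easier. Even Orthogonal Vectors, the usual source of quadratic lower bounds, can be solved and counted in truly subquadratic time on random vectors of any fixed density [15, 18].

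In this paper we prove lower bounds for the forests that training produces, without choosing the training set. Theorem 1 covers the multi-time usage scenario of [1], where new samples are scored after Prep. Theorem 2 covers one-time usage, where a large batch is explained together. Both are conditional on the Orthogonal Vectors Hypothesis. The source of hardness is feature subsampling: the random choices in the last few levels of the trees can carry a worst-case instance while the distribution of the forest stays exactly the same.

## 2 Related Work

After [1], Linear TreeSHAP [4] and Karczmarz et al. [5] reached $O(TLD)$ per sample without exponential tables. Quadrature-TreeSHAP [6] removes the factor $D$ in practice, Woodelf-HD [7] extends table-based methods for background SHAP to deeper trees, and Guha [8] reduces working memory. All of them spend time on every leaf. Oblivious trees are an exception, because their explanations can be tabulated [9].

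Known hardness results concern other value functions, such as conditioning on the empirical distribution [10], or the number of model evaluations [11]. We know of no earlier average-case time lower bound for TreeSHAP.

Our proof belongs to average-case fine-grained complexity [16, 17, 18] and borrows several tools:

- The encoding of vectors is the cube scheme for private information retrieval [19]. Its labels are factored vectors in the sense of [18].
- Passing from integers to random bits through binary expansions is adapted from [17].
- Planting a small instance inside a larger random one is the idea of hardness self-amplification [20].
- Amortizing polynomial preprocessing is standard for online Orthogonal Vectors (see [22]).
- We also use the leftover hash argument [21], Valiant–Vazirani isolation and the Gowers box inequality.

The earlier reductions target explicit distributions with independent entries. Our target is the output of a training algorithm on data that we do not control, so we cannot prescribe tree shapes, thresholds, covers or leaf values. The main new step is to embed an instance under this restriction.

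## 3 Background

### 3.1 SHAP Values for Trees

Let $N$ be the feature set, and let $|F|$ be the total number of leaves of a forest $F$. The forest is the sum of its trees, so any factor $1/T$ is included in the leaf values. Each node has a positive integer cover, equal to the sum of its children's covers. Let $\rho_u$ be the cover of node $u$ divided by the cover of its root.

Consider a leaf with value $v$ whose path uses the feature set $I$. For $i\in I$, let $o_i\in\{0,1\}$ indicate that $x$ satisfies all splits on $i$ along the path. Let $R_i$ be the product of the covering ratios of those splits. The SHAP value $\phi_i(F,x)$ is the sum, over leaves with $i\in I$, of

$$
v\,(o_i-R_i)\int_0^1\prod_{j\in I\setminus\{i\}}\bigl(p\,o_j+(1-p)R_j\bigr)\,dp. \tag{1}
$$

This is [1, Theorem 1] with the Shapley weights written as beta integrals. An output $\hat\phi$ is **$\eta$-accurate** if $\|\hat\phi-\phi(F,x)\|_1\le\eta$.

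### 3.2 Randomly Grown Forests

For each $n$ we are given a training set with $n$ rows and a product distribution $\mu$ for the samples to be explained. The marginals of $\mu$ are listed explicitly.

Each tree starts from a random root state, such as a bootstrap sample. At each node, a randomized rule reads the node's state and uses fresh coins. It returns either a leaf value, or a split $x_i\le\vartheta$ together with the covers and states of the two children. We require only the following, for a constant $\gamma>0$.

> **Feature subsampling.** In every state, every feature is chosen with probability at most $n^{-\gamma}$.

Breiman's rule [12] picks the best split among $\lfloor\sqrt{|N|}\rfloor$ random candidate features. It has this property on every training set with $|N|\ge n^{2\gamma}$.

A **twig** is a node whose two children are leaves. The **mass** of a twig $u$ is $\rho_u|v_{\rm left}-v_{\rm right}|$. A split is **$s$-fair** if each side has $\mu$-probability at least $1/s$.

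We call $F$ **$(h,s,\zeta)$-regular** if at least $|F|/s$ twigs *qualify*, meaning that:

- the twig has mass at least $\zeta$;
- its path from the root, including the twig, has between $h$ and $s$ nodes;
- the last $h$ of these nodes have $s$-fair splits.

Section 5 shows that regularity is automatic for standard classification forests.

### 3.3 Explainers

An **explainer** is a pair of randomized word-RAM algorithms. Prep reads $F$, the training set and $\mu$, and builds any data structure. Score reads this structure and $M$ samples, and writes $|N|$ fixed-point numbers of $O(\log n)$ bits for each sample.

We fix an integer $c_0$. The quantities $|N|$, $M$ and $|F|$, the input sizes, and the training and Prep times are at most $n^{c_0}$. So are the numerators and denominators of all numbers in the inputs and the forest.

### 3.4 Orthogonal Vectors

The **Orthogonal Vectors Hypothesis (OVH)** states that for every $\varepsilon'>0$ there is a $c$ with the following property. No randomized $O(m^{2-\varepsilon'})$-time algorithm decides whether two sets of $m$ vectors in $\{0,1\}^{c\log m}$ contain an orthogonal pair. OVH follows from the randomized Strong Exponential Time Hypothesis (SETH) [13, 14].

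If the training sets, distributions and parameters can be generated in time polynomial in $n$, this is all we assume. For arbitrary sequences, our reduction receives them as advice. In that case we assume OVH against algorithms with advice, which follows from non-uniform SETH.

## 4 Limits of Fast TreeSHAP

Probabilities below are over the training randomness, independent samples from $\mu$, and the explainer's coins.

**Theorem 1 (multi-time usage).** *Assume OVH. For all $\varepsilon,\gamma,c_0$ there are $h$ and $\delta>0$ such that the following holds. Take any setting as in Section 3, any explainer with $M=1$, and any rational accuracy $\eta=\eta(n)$ with numerator and denominator in $[1,n^{c_0}]$. Then for infinitely many $n$,*

$$
\Pr\bigl[F\text{ is }(h,n^\delta,n^\varepsilon\eta)\text{-regular, and Score is }\eta\text{-accurate within }n^{-\varepsilon}|F|\text{ steps}\bigr]<n^{-\delta}.
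$$

Thus the lower bound applies as soon as the permitted error is slightly below the mass of a typical twig.

**Theorem 2 (one-time usage).** *Assume OVH. For all $\varepsilon,\gamma,c_0$ there are $h$, $C$ and $\delta>0$ such that the following holds. Take any setting as in Section 3 and any explainer with $M\ge n^\gamma$. Then for infinitely many $n$,*

$$
\Pr\bigl[F\text{ is }(h,n^\delta,n^{-c_0})\text{-regular, and Score is }n^{-C}\text{-accurate on all samples within }n^{-\varepsilon}M|F|\text{ steps}\bigr]<n^{-\delta}.
$$

The proofs are in the Appendix. We outline their common reduction here.

### 4.1 The Reduction

Cut the forest at a fixed depth. Given the part above the cut, the subtrees below it are independent. Many of them contain a path of $h$ splits ending in a twig. By (1), the twig contributes a polynomial in the $h$ split outcomes whose leading coefficient is not too small. We use this monomial to test one vector for orthogonality. There are four steps.

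1. **Encode.** We write an orthogonality test as a short signed sum of monomials, each indexed by $h$ uniformly random labels.
2. **Steer.** We hash features to labels and regrow the path so that its features carry the required labels. Feature subsampling allows this without changing the distribution of the subtree.
3. **Reweight.** The leading coefficient depends on the data. We keep a second subtree at each position and switch between the two according to the binary digits of random numbers. Combining the answers rescales the coefficient as we wish.
4. **Self-correct.** We use only a small random part of the forest and fill the rest with subtrees whose contributions are known. The small part barely affects the distribution of the explainer's error. A calibrated quantile of several answers is therefore accurate, even if most answers are wrong.

#### 4.1.1 Complexity Analysis

The Orthogonal Vectors instance is polynomially larger than the forest, and we split one of its sets into groups. Prep is paid once per group, and calibration once per vector of the other set, so both are negligible. Testing one vector against one group takes only a few calls to Score. If Score is polynomially faster than $|F|$, the total time is truly subquadratic.

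### 4.2 Summary

Table 1 compares the bounds for regular forests of depth $n^{o(1)}$. The upper bounds omit the time to write the output. They hold in the bit model at any inverse-polynomial accuracy, since each term (1) can be evaluated exactly in time $\mathrm{poly}(D,\log n)$ and then rounded.

**Table 1: Score time after polynomial-time Prep.**

| Scenario | Upper bound [1, 3, 4] | Ruled out under OVH, for every $\varepsilon>0$ |
|---|---|---|
| One new sample | $TL\,n^{o(1)}$ | $TL\,n^{-\varepsilon}$ |
| Batch of $M$ samples | $MTL\,n^{o(1)}$ | $MTL\,n^{-\varepsilon}$ |

## 5 Application to Random Forests

**Corollary 3.** *Assume OVH. Take any sequence of training sets with $n$ rows, binary labels and $|N|\ge n^{2\gamma}$. Let $\mu$ give probability at least $n^{-o(1)}$ to the smallest and to the largest training value of each feature. Grow $T$ trees by Breiman's rule on bootstrap samples, with depth limit $n^{o(1)}$, splitting only when the Gini impurity strictly decreases. Average the trees' class frequencies, and let $L=|F|/T$.*

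*For every $\varepsilon>0$ and every explainer with $M=1$, there is a $\delta>0$ such that, for infinitely many $n$,*

$$
\Pr\bigl[L\ge n^\gamma,\text{ and Score is }(Tn^3)^{-1}\text{-accurate within }(TL)^{1-\varepsilon}\text{ steps}\bigr]<n^{-\delta}.
$$

The condition on $\mu$ holds for uniform binary samples. It also holds for the product of the empirical marginals when the features are clipped at fixed quantiles.

None of the three main assumptions can simply be dropped:

- **Feature subsampling.** Without it, the rule may grow an oblivious tree, whose explanation depends on only $\log L$ bits and can be tabulated.
- **Fairness.** If samples have $O(1)$ nonzero binary features, Prep can tabulate all their explanations.
- **Accuracy.** For bounded leaf values, sampling trees, feature orders and paths gives coarse estimates in time that depends on the depth but not on the number of leaves.

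Appendix A.9 gives two extensions. Both theorems hold for background SHAP. Theorem 1 also allows dependent features: a sample may be drawn from any efficiently samplable distribution, after which each feature is independently redrawn from its marginal with probability $n^{-o(1)}$.

## 6 Conclusion

Under OVH, neither polynomial pre-computation nor batching gives a polynomial speedup over TreeSHAP on regular random forests. This holds for typical forests and typical samples, whatever training set produced them.

The results are asymptotic, and the constants are too large to predict running times on particular benchmarks. They leave room for logarithmic speedups. They do not cover forests with very few features, or boosting, where later trees depend on earlier ones.

## References

[1] J. Yang. Fast TreeSHAP: Accelerating SHAP value computation for trees. arXiv:2109.09847.

[2] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS 2017.

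[3] S. Lundberg, G. Erion, S.-I. Lee. Consistent individualized feature attribution for tree ensembles. arXiv:1802.03888.

[4] P. Yu, C. Xu, A. Bifet, J. Read. Linear TreeShap. NeurIPS 2022.

[5] A. Karczmarz, T. Michalak, A. Mukherjee, P. Sankowski, P. Wygocki. Improved feature importance computation for tree models based on the Banzhaf value. UAI 2022.

[6] R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP. arXiv:2605.04497.

[7] R. Wettenstein, A. Nadel, U. Boker. WOODELF-HD. arXiv:2604.10569.

[8] S. Guha. Who explains the explanations? arXiv:2612.15941.

[9] K. Filom, A. Miroshnikov, K. Kotsiopoulos, A. Ravi Kannan. On marginal feature attributions of tree-based models. arXiv:2302.08434.

[10] G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. arXiv:2009.08634.

[11] G. Uribarri, A. Matakos. The price of exact Shapley values. arXiv:2612.00325.

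[12] L. Breiman. Random forests. Machine Learning 45, 2001.

[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 2005.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS 63, 2001.

[15] D. Kane, R. Williams. The orthogonal vectors conjecture for branching programs and formulas. ITCS 2019.

[16] M. Ball, A. Rosen, M. Sabin, P. Vasudevan. Average-case fine-grained hardness. STOC 2017.

[17] E. Boix-Adserà, M. Brennan, G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. FOCS 2019.

[18] M. Dalirrooyfard, A. Lincoln, V. Vassilevska Williams. New techniques for proving fine-grained average-case hardness. FOCS 2020.

[19] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. JACM 45, 1998.

[20] S. Hirahara, N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. STOC 2023.

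[21] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC 1989.

[22] K. Gajulapalli, A. Golovnev, S. King, S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798.

## A Appendix

### A.1 Parameters

We may assume $\varepsilon\le\gamma\le1$. Logarithms are binary. Choose constants in this order:

1. $C_1$, large in terms of $c_0$ alone;
2. $c$, from OVH with $\varepsilon'=\varepsilon/(32C_1)$;
3. an integer $w\ge10cC_1/\varepsilon$;
4. an integer $h\ge3cC_12^w/\varepsilon$;
5. $\delta>0$, small in terms of all of these.

Suppose the event in the theorem has probability at least $n^{-\delta}$ for all large $n$. We solve an instance $\mathcal A,\mathcal B\subset\{0,1\}^{c\log m}$ of size $m$ in time $O(m^{2-\varepsilon'})$.

Put $n=\lceil m^{1/C_1}\rceil$ and $s=\lceil n^\delta\rceil$, and let $k$ be the largest power of two not exceeding $n^{\varepsilon/4}$. A node chooses any given feature with probability at most $k^{-4}$. "Fair" means $s$-fair.

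The exponents in $s^{O(1)}$ may depend on $h$ but not on $\delta$. Every such factor is therefore below any fixed positive power of $k$ once $\delta$ is small. Factors $O(\log n)$ are at most $s$.

For Theorem 1, put $\zeta=k^4\eta$. For Theorem 2, put $\zeta=n^{-c_0}$ and $\eta=n^{-C}$, where $C=(c_0+1)(h+3)$. In both cases the forests in the event are $(h,s,\zeta)$-regular. We compute with $O(\log n)$ bits, enough to make rounding negligible against all margins below.

### A.2 Frames

A **frame** consists of:

- a power of two $K$, a depth $\ell\le s-h$, and directions $\sigma\in\{\text{left},\text{right}\}^{h-1}$;
- a **crown**, meaning all training outcomes above depth $\ell$, including the states at depth $\ell$;
- disjoint feature sets $A_1,\dots,A_h$, with union $A$.

The nodes at depth $\ell$ are called **sites**. Given the crown, the subtrees grown at the sites are independent. We call their distribution the *natural law*. Put $t=Kn^{-\varepsilon}$.

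A subtree at site $u$ is **null** if it uses no feature of $A$. It is **active** if all of the following hold:

- following $\sigma$ from $u$ gives nodes $u=u_1,\dots,u_h$, and $u_h$ is a twig of mass at least $\zeta$;
- each $u_j$ has a fair split on a feature $d_j\in A_j$;
- no other node of the subtree, and no proper ancestor of $u$, uses a feature of $A$.

Let $p_u$ and $q_u$ be the probabilities of being active and null, respectively. Put $\alpha=s^{-4h-15}$. A frame is **valid** if:

- **(F1)** there are at most $K$ sites, and $|N|\le t$;
- **(F2)** given the crown, with probability at least $\alpha$, Score is $\eta$-accurate on all samples within $Mt$ steps;
- **(F3)** $\sum_up_uq_u\ge\alpha K$.

**Lemma 1.** *Choose $(K,\ell,\sigma)$ uniformly with $K\le2n^{c_0}$, and grow the crown. Independently assign each feature to $A_j$ with probability $s^{-4}$ for each $j$, and otherwise to none of the sets. The frame is valid with probability at least $s^{-O(1)}$.*

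*Proof.* On the theorem's event, take $K$ with $K/2<|F|\le K$. Some pair $(\ell,\sigma)$ accounts for at least $K/s^3$ qualifying twigs, and these lie below distinct sites. At most $K/(2s^3)$ sites have more than $2s^3$ leaves. Call a subtree *promising* if $\sigma$ leads to a qualifying twig and the subtree has at most $2s^3$ leaves.

There are at most $s^3$ triples $(K,\ell,\sigma)$. For one of them, the following event has probability at least $s^{-4}$: $|F|\le K$, Score is accurate within $Mt$ steps, and at least $K/(2s^3)$ subtrees are promising. With probability at least $s^{-4}/2$ over the crown, this event has conditional probability at least $s^{-4}/2$.

Fix such a crown. Then (F2) holds. So does (F1), because Score must write its output. If $p'_u$ is the probability of a promising subtree at $u$, then $\sum_up'_u\ge Ks^{-7}/4$. Cauchy–Schwarz gives $\sum_u(p'_u)^2\ge Ks^{-14}/16$.

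Grow two independent subtrees at $u$, stopping each after $4s^3$ nodes. The probability that some node repeats a feature already used in them or above $u$ is at most $72s^6k^{-4}$. Suppose both subtrees are promising and there is no repetition. Then, over the choice of the $A_j$, the first is active and the second is null with probability at least $s^{-4h}(1-5h/s)$. Hence

$$
\mathbb E\sum_up_uq_u\ge\tfrac12s^{-4h}K\bigl(s^{-14}/16-72s^6k^{-4}\bigr)\ge2\alpha K.
$$

The sum never exceeds $K$, so (F3) holds with probability at least $\alpha$. ∎

We use one number from each explanation, namely $Y(F,y)=\sum_{i\in A_h}\phi_i(F,y)$. It is the sum of a term from the crown and one term $Y_u(Z_u,y)$ for the subtree $Z_u$ at each site.

**Lemma 2.** *Let $Z$ be active at $u$, and let $\chi_j(y)$ indicate that $y$ goes left at $u_j$. Then $Y_u(Z,y)$ is a multi-affine polynomial in $\chi_1,\dots,\chi_h$ whose coefficients depend on $y$ only outside $A$. The coefficient of $\chi_1\cdots\chi_h$ is $\Delta(Z)U_u(y)$, where $\Delta(Z)=\pm(v_{\rm left}-v_{\rm right})$ and $U_u(y)$ does not depend on $Z$. Moreover,*

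$$
U_u(y)\ge\rho_us^{-h},\qquad|\Delta(Z)|\,U_u(y)\ge\zeta s^{-h}.
$$

*A null subtree $Z'$ at the same site has $Y_u(Z',y)=0$.*

*Proof.* The only leaves of $Z$ with a feature of $A_h$ on their paths are the two children of the twig, and $Z'$ has no such leaf. By (1),

$$
Y_u(Z,y)=(v_{\rm left}-v_{\rm right})(\chi_h-R_h)\int_0^1G_u(y,p)\prod_{j<h}\bigl(p\,o_j+(1-p)R_j\bigr)\,dp.
$$

Here $o_j$ is $\chi_j$ or $1-\chi_j$, the number $R_j$ is the corresponding covering ratio at $u_j$, and $G_u$ is the product of the factors for the features above $u$. Thus $U_u(y)=\int_0^1p^{h-1}G_u(y,p)\,dp$. Since $G_u\ge(1-p)^\ell\rho_u$,

$$
U_u(y)\ge\rho_u\frac{(h-1)!\,\ell!}{(h+\ell)!}\ge\rho_us^{-h}.
$$

Finally, $\rho_u|\Delta(Z)|\ge\rho_{u_h}|\Delta(Z)|\ge\zeta$. ∎

### A.3 Self-Correction

Fix a valid frame. Shuffle each batch before calling Score. Stop Score after $Mt$ steps, returning zero if it has not finished, and undo its changes to memory after each call.

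For independent $X_1,\dots,X_r$ and any event $E$,

$$
\sum_j\operatorname{Var}\bigl(\Pr[E\mid X_j]\bigr)\le1. \tag{2}
$$

Indeed, the centered conditional probabilities are projections of $1_E$ onto mutually orthogonal subspaces.

Let $e(y)$ be the random signed error in $Y(F,y)$ when $F$ is grown from the crown and $y$ is explained with $M-1$ independent samples. Call $y$ **good** if $\Pr[|e(y)|\le\eta]\ge\alpha/2$. Then

$$
\mu(\text{good})\ge\max\{\alpha/2,\ 1-4/(\alpha^2M)\}. \tag{3}
$$

The first bound follows from (F2) by averaging. For the second, apply (2) to the $M$ samples and the event in (F2), and use symmetry and Chebyshev's inequality.

Let $P$ contain each site independently with probability $1/k$, and put $M'=\lceil M/k\rceil$. A **filler** consists of natural subtrees at the sites outside $P$, together with $M-M'$ samples from $\mu$. Draw $s/\alpha^2$ independent fillers.

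To **calibrate** a sample $y$, we do two things. For each filler, we compute the contribution to $Y(F,y)$ of everything outside $P$. We also estimate $q=\Pr[e(y)<-\eta]$ by its frequency $\hat q$ in $s/\alpha^2$ fresh simulations.

Now suppose we are given subtrees $(Z_u)_{u\in P}$ and $M'$ calibrated samples. Run Prep and Score with each filler, using independent coins. For each given sample $y$, subtract the known outside contribution from each answer. The **estimate** for $y$ is the empirical $(\hat q+\alpha/4)$-quantile of the results, with the level capped at 1.

**Lemma 3.** *Fix a good $y$. Suppose that, given $P$, the subtrees $Z_u$ are natural, the other $M'-1$ samples have law $\mu$, and all of these are independent of each other and of the fillers. Then the estimate is within $\eta$ of $\sum_{u\in P}Y_u(Z_u,y)$, except with probability $s^{O(1)}/k$.*

*Proof.* View $P$ as the first class in a uniformly random $k$-coloring of the sites. Let $X_j$ consist of the subtrees of color $j$ and a separate block of $M'-1$ other samples. There is room for these blocks because $k(M'-1)\le M-1$.

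Consider the events $e(y)<-\eta$ and $e(y)\le\eta$. Their probabilities are $q$ and at least $q+\alpha/2$. By (2) and symmetry, conditioning on $(P,X_1)$ changes each probability by at most $1/k$ in mean square. Both changes are therefore at most $\alpha/16$, except with probability $O(1/(\alpha^2k))$.

Given $(P,X_1)$, the runs with different fillers are independent. By Hoeffding's inequality, the two empirical frequencies and $\hat q$ are each within $\alpha/16$ of their means, except with probability $1/k$.

When all this holds, at most a fraction $q+\alpha/8$ of the errors are below $-\eta$, and at least a fraction $q+3\alpha/8$ are at most $\eta$. The level $\hat q+\alpha/4$ lies strictly between these numbers. ∎

### A.4 Encoding, Steering and Masking

**Lemma 4 (encoding).** *There are $B\le k^2$, an index set $\Theta$ of size at most $\sqrt k$, and efficient encodings with the following properties. Each $a\in\mathcal A$ determines tables $z^a_1,\dots,z^a_h:[B]\to\{0,\dots,B\}$. Each $b\in\mathcal B$ receives, for every $\theta\in\Theta$, a random label $\Lambda^\theta\in[B]^h$ and a sign $\omega^\theta$. Each $\Lambda^\theta$ is uniform, and*

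$$
\sum_{\theta\in\Theta}\omega^\theta\prod_{j=1}^hz_j^a(\Lambda_j^\theta)=\mathbf 1[a\perp b]. \tag{4}
$$

*Proof.* Pad the vectors with zeros and cut them into $hr$ chunks of $w$ bits, where $r=\lceil c\log m/(hw)\rceil$. For each chunk $l$, draw a uniform subset $\xi_l\subseteq\{0,1\}^w$. For $\theta\in\Theta=\{0,1\}^{hr}$, obtain $\xi_l^\theta$ from $\xi_l$ by flipping the membership of $b_l$ if $\theta_l=1$. Let $\omega^\theta=(-1)^{|\{l:\,b_l\notin\xi_l^\theta\}|}$.

The label $\Lambda_j^\theta$ is the $j$th block of $r$ sets, so $B=2^{r2^w}$. For each set in a block, count its members orthogonal to the corresponding chunk $a_l$. Let $z_j^a$ be the product of these $r$ counts.

The left side of (4) factors over the chunks. The factor for chunk $l$ is the count with $b_l$ minus the count without it, which equals $\mathbf 1[a_l\perp b_l]$. Our constants give $|\Theta|=O(n^{\varepsilon/10})$ and $B=O(n^{\varepsilon/3})$. ∎

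Different vectors $b$ are encoded independently. Let $\pi:N\to[B]$ be a uniformly random function.

**Lemma 5 (steering).** *Let $E$ be an efficiently testable event of natural probability $p>0$ that implies that the subtree at $u$ is active. Given $\pi$ and an independent uniform label $\Lambda$, one can generate a subtree $Z$ such that:*

1. *for every fixed $\pi$, the subtree $Z$ has exactly the natural law conditioned on $E$;*
2. *over $\pi$ and $\Lambda$, we have $\Pr[\pi(d_j)\ne\Lambda_j\text{ for some }j]\le h/(k\sqrt p)$.*

*The procedure grows at most $(hk^4+1)/p$ subtrees in expectation.*

*Proof.* Fix the outcomes at $u_1,\dots,u_h$ in order. At step $j$, let $\mathcal H$ denote the outcomes already fixed. By rejection, draw $k^4$ independent outcomes at $u_j$ conditioned on $\mathcal H$ and $E$. Let $\nu$ be the empirical distribution of the $\pi$-values of their features.

Using $\Lambda_j$ and a maximal coupling, draw a value with law $\nu$ that differs from $\Lambda_j$ with probability $\mathrm{TV}(\nu,\text{uniform})$. Keep a uniformly chosen outcome with this $\pi$-value. After step $h$, complete the subtree by rejection.

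Since $\Lambda_j$ is uniform and independent of the draws, the kept outcome is uniform among them. This proves claim 1. It also shows that $\mathcal H$ and the next draws are independent of $\pi$. Under the law conditioned on $E$, we have $\mathbb E[1/\Pr(E\mid\mathcal H)]\le1/p$, which gives the cost bound.

Given $\mathcal H$ and $E$, each feature has probability at most $k^{-4}/\Pr(E\mid\mathcal H)$. If $f_i$ is the empirical frequency of feature $i$, it follows that

$$
\mathbb E\|\nu-\text{uniform}\|_2^2\le\mathbb E\sum_if_i^2\le k^{-4}+k^{-4}/p.
$$

The expected total variation distance is thus at most $\frac12\sqrt{2Bk^{-4}/p}\le1/(k\sqrt p)$. Summing over $j$ proves claim 2. ∎

**Masking.** Let $H$ be a power of two, and let $z$ be an integer with $|z|\le H$. Draw $X$ uniformly from $\{0,\dots,H-1\}$, and put $X'=(X+z)\bmod H$. List the binary digits of $X'$ and $X$ as $\tau_1,\dots,\tau_{2\log H}$. Let $c_i$ be their place values, negated for $X$.

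Each $\tau_i$ is a fair bit, whatever $z$ is. We have $\sum_ic_i=0$ and $\sum_i|c_i|<2H$. Also $\sum_ic_i\tau_i=z$ unless the addition **wraps** around, which has probability $|z|/H$.

### A.5 Reduction Algorithm Details

Each theorem specifies four things: a subevent of "active" called **eligible**, weights $\lambda_u$, a list of $s^{O(1)}$ **test samples** for each $a$, and a rule for flagging groups. Eligibility may depend on the samples $x,x'$ drawn in Step 1. Given the frame, the test samples depend only on $a,\pi,x,x'$ and private coins.

Put $\alpha_1=\alpha s^{-h}/2$ and $g=\lfloor\alpha_1K/(2k)\rfloor$. Under (F1) we have $K\ge k^4$, so $g\ge k$. Let $H=n^{O(1)}$ be a power of two large enough that changing each weight by $k/H$ is negligible.

**Algorithm 1 (one round).**

1. Draw a frame as in Lemma 1, and stop if (F1) fails. Draw $\pi$, $P$, the fillers, and independent $x,x'\sim\mu$.
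2. At each $u\in P$, grow independent natural subtrees $Z_u^0$ and $Z_u'$. Let $V$ be the first $g$ sites with $Z_u^0$ eligible and $Z_u'$ null. Stop if there are fewer than $g$.
3. Choose $j$ uniformly in $\{0,\dots,\lceil\log m\rceil\}$, and mark each $b\in\mathcal B$ as *kept* with probability $2^{-j}$. Split $\mathcal B$ into groups $(b_u)_{u\in V}$, padding with vectors that are not kept. Encode all vectors.
4. For each group and each $\theta\in\Theta$:
   - For $u\in V$, steer an eligible subtree $Z_u$ toward the label $\Lambda^\theta$ of $b_u$. For $u\in P\setminus V$, put $Z_u=Z_u^0$.
   - Choose weights $\lambda_u\in[-1,1]$, with $\lambda_u=0$ unless $u\in V$ and $b_u$ is kept.
   - Independently for each $u\in P$, mask the integer nearest to $\lambda_uH/k$, obtaining digits $\tau_{u,i}$.
   - For each digit position $i$, place $Z_u$ at $u$ if $\tau_{u,i}=1$, and $Z_u'$ otherwise. Run Prep with every filler.
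5. For each $a\in\mathcal A$, form and calibrate its test samples. Compute $U_u(y)$ for all $u\in V$ and all its test samples $y$.
6. For each $a$, group, $\theta$ and test sample $y$, compute the estimate $\hat Y_i$ for every digit position, and put $\hat Y=(k/H)\sum_ic_i\hat Y_i$. Use these numbers to decide whether $a$ **flags** the group.
7. If $a$ flags at most a fraction $k^{-1/4}$ of the groups, compare $a$ directly with all their vectors. Output any orthogonal pair found.

Put $\tilde\lambda_u=(k/H)\sum_ic_i\tau_{u,i}$. For a given group and $\theta$, call $u\in V$ **defective** if its mask wraps or its steering misses the label. At every other site, $|\tilde\lambda_u-\lambda_u|\le k/H$. Let $\bar p_u$ be the natural probability of eligibility.

**Lemma 6.**

*(a) Given a frame satisfying (F1) and $x,x'$ with $\sum_u\bar p_uq_u\ge\alpha_1K$, Step 2 stops with probability at most $2/k$.*

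*(b) For each group and $\theta$, the expected number of defective sites is at most $s^{O(1)}g/k$.*

*(c) Let the frame be valid. If $M>1$, suppose that the $M'$ test samples in each call are independent with law $\mu$. For each number $\hat Y$ in Step 6, the probability that it is computed, its sample $y$ is good, and*

$$
\Bigl|\hat Y-\sum_{u\in V}\tilde\lambda_uY_u(Z_u,y)\Bigr|\le2k\eta \tag{5}
$$

*fails is at most $s^{O(1)}/k$.*

*Proof.* (a) The number of usable sites is a sum of independent indicators with mean at least $2g$. Apply Chebyshev's inequality.

(b) Each mask wraps with probability at most $1/k$. The set $V$ is independent of $\pi$ and contains $u$ with probability at most $\bar p_u/k$. By Lemma 5, the expected number of misses is at most $\sum_uh\sqrt{\bar p_u}/k^2\le hK/k^2$.

(c) For the analysis, continue with $V=\emptyset$ and $Z_u=Z_u^0$ if Step 2 stops. Condition on $\pi,x,x',P$. The set $V$ depends on the subtrees $Z_u^0$ only through their eligibility indicators. Steering resamples each selected subtree independently from its law given that indicator. Hence the pairs $(Z_u,Z_u')_{u\in P}$ still consist of independent natural subtrees.

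For fixed $i$, the digits $\tau_{u,i}$ are independent fair bits given these pairs. The subtrees placed in $P$ are therefore natural, and they are independent of the test samples and the fillers. Lemma 3 applies to each $\hat Y_i$, and we take a union bound over $i$.

Suppose every $\hat Y_i$ has error at most $\eta$. Then $\hat Y$ has error at most $2k\eta$. Since $\sum_ic_i=0$, its target is

$$
\sum_{u\in P}\tilde\lambda_u\bigl(Y_u(Z_u,y)-Y_u(Z_u',y)\bigr).
$$

Outside $V$ we have $\tilde\lambda_u=0$. On $V$ we have $Y_u(Z_u',y)=0$ by Lemma 2. ∎

**Lemma 7.** *Suppose the test samples are as in Lemma 6(c), and the flagging rule takes time $s^{O(1)}$ per number $\hat Y$ and per defective site. Suppose also that, for every valid frame, every set of kept vectors and every $a$, there is an event $\mathcal G_a$ of probability at least $s^{-O(1)}$ on which:*

- *Step 2 does not stop, and all test samples of $a$ are good;*
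- *if a group has at most one kept vector orthogonal to $a$, and (5) holds for all its numbers $\hat Y$, then $a$ flags it exactly when it has such a vector.*

*Then the instance can be solved in time $O(m^{2-\varepsilon'})$ with bounded error.*

*Proof.* A round only outputs pairs that it has checked. Suppose some $a$ has an orthogonal partner. Step 3 keeps exactly one of its partners with probability $\Omega(1/\log m)$. Independently, the frame is valid with probability at least $s^{-O(1)}$. Condition on both.

By Lemma 6(c), for each group the probability that $\mathcal G_a$ holds and the flag is wrong is at most $s^{O(1)}k^{-1/2}$. By Markov's inequality, $\mathcal G_a$ holds with more than a fraction $\frac12k^{-1/4}$ of wrong flags with probability at most $s^{O(1)}k^{-1/4}$. Both bounds are much smaller than $\Pr[\mathcal G_a]$. There are at least $n$ groups, so the one correct flag also fits within the limit in Step 7. A round therefore finds a pair with probability at least $s^{-O(1)}$, and $s^{O(1)}$ rounds suffice.

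Steps 1–5 take expected time $m\,n^{O(c_0)}$, with an absolute constant in the exponent. Here the factor $1/\bar p_u$ in the steering cost is cancelled by the probability that $u\in V$. For large $C_1$, this time is $O(m^2/n)$.

A call to Score costs $O(Mt)$ and serves $M'$ test samples, so it costs $O(kt)\le O(K/k^3)$ per test sample. In Step 6, each vector and group therefore take expected time

$$
|\Theta|\,s^{O(1)}\bigl(K/k^3+g/k\bigr)\le s^{O(1)}g\,k^{-1/2}.
$$

Step 6 thus costs $s^{O(1)}m^2k^{-1/2}$, and Step 7 costs $s^{O(1)}m^2k^{-1/4}$. Over all rounds, the expected time is $O(m^2k^{-1/8})=O(m^{2-\varepsilon'})$. Stop at a large constant multiple of this bound. ∎

### A.6 Proof of Theorem 1

**Eligibility.** An active subtree is eligible if $x$ and $x'$ go different ways at each of $u_1,\dots,u_h$.

A fair split separates $x$ from $x'$ with probability at least $1/s$, and the $h$ features are distinct. By (F3), the sum $W=\sum_u\bar p_uq_u$ has mean at least $2\alpha_1K$ over $x,x'$.

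For two independently grown subtrees, possibly at the same site, the separation events are independent unless their features $d_j$ overlap. An overlap has probability at most $h^2k^{-4}$, so $\operatorname{Var}W\le h^2k^{-4}K^2$. By Chebyshev's inequality and Lemma 6(a), Step 2 stops with probability at most $s^{O(1)}/k$.

**Weights.** For kept $b_u$, put

$$
\lambda_u=\frac{\zeta s^{-h}}{\Delta(Z_u)\,U_u(x)\prod_j\bigl(\chi_j(x')-\chi_j(x)\bigr)}.
$$

The product is $\pm1$, so $|\lambda_u|\le1$ by Lemma 2.

**Test samples.** Let $S_j=\{i\in A_j:z_j^a(\pi(i))\text{ is odd}\}$. For $J\subseteq[h]$, the test sample $x^J$ equals $x'$ on $\bigcup_{j\in J}S_j$ and equals $x$ elsewhere.

Fix $\pi$, and let $I_j$ indicate that $x^J$ is good for all $J\subseteq[j]$. Then $I_j$ is the product of $I_{j-1}$ and its copy with $x$ replaced by $x'$ on $S_j$. Given the coordinates of $x,x'$ outside $S_j$, these two indicators are independent and identically distributed. Hence $\mathbb EI_j\ge(\mathbb EI_{j-1})^2$. By (3), all $2^h$ test samples are good with probability at least $(\alpha/2)^{2^h}$.

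Let $\mathcal G_a$ be the event that they are all good and Step 2 does not stop. Its probability is at least $s^{-O(1)}$.

**Flagging.** All test samples agree with $x$ outside $A$. By Lemma 2, a site with $b_u$ kept satisfies

$$
\sum_{J\subseteq[h]}(-1)^{h-|J|}\lambda_uY_u(Z_u,x^J)=\zeta s^{-h}\prod_j\mathbf 1[d_j\in S_j].
$$

If the site is not defective, the last product equals $\prod_j\bigl(z_j^a(\Lambda^\theta_{u,j})\bmod2\bigr)$, where $\Lambda_u^\theta$ is the label of $b_u$.

Form the same alternating sum of the numbers $\hat Y$. For each defective site, subtract its actual term and add the intended one. Both are known from the values stored in Steps 4 and 5. Under (5), the remaining error is at most $2^{h+1}k\eta$ plus rounding, which is below $\zeta s^{-h}/3$ because $\zeta=k^4\eta$.

Dividing by $\zeta s^{-h}$ and rounding therefore gives the integer

$$
\sum_{u:\,b_u\text{ kept}}\ \prod_j\bigl(z_j^a(\Lambda^\theta_{u,j})\bmod2\bigr).
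$$

Flag the group if the sum of these integers over $\theta$ is odd. By (4), this happens exactly when the group has an odd number of kept vectors orthogonal to $a$. Lemma 7 now contradicts OVH. ∎

### A.7 Proof of Theorem 2

Here the samples in a batch must be independent, so they cannot share $x$ and $x'$. We mask their features instead.

**Eligibility and weights.** Every active subtree is eligible, so Lemma 6(a) applies by (F3). For kept $b_u$, put $\lambda_u=\omega_u^\theta\zeta/\Delta(Z_u)$. This lies in $[-1,1]$ because $|\Delta(Z_u)|\ge\zeta$.

**Test samples.** Fix $a$ and a feature $i\in A_j$. Let $z=z_j^a(\pi(i))$, and let $Q$ be the quantile function of the $i$th marginal of $\mu$. Let $H'$ be the least power of two that is at least $2kB|N|$.

Perform $s^2$ trials, drawing an independent uniform $\beta\in(0,1/2)$ in each. Using the modulus $H'$, mask $z$ in the first trial with $\beta<1/s$, and mask $0$ in all other trials. Within each trial, replace each digit 1 by $Q(\beta)$ and each digit 0 by $Q(1-\beta)$.

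This gives $s^{O(1)}$ values $y_i^{(r)}$, each with the correct marginal law. Their coefficients $c'_r$ do not depend on $a$ or $i$, and

$$
\sum_rc'_r=0,\qquad\sum_r|c'_r|\le2H's^2\le n^{c_0+1}.
$$

Trials that mask $0$ cancel exactly. If $\beta<1/s$, every fair threshold $\vartheta$ satisfies $Q(\beta)\le\vartheta<Q(1-\beta)$. Thus, except with probability $e^{-2s}+B/H'\le1/(k|N|)$,

$$
\sum_rc'_r\,\mathbf 1\bigl[y_i^{(r)}\le\vartheta\bigr]=z_j^a(\pi(i))\quad\text{for every fair }\vartheta. \tag{6}
$$

Do this independently for all $a$ and $i$. Also draw an independent $y^a\sim\mu$ for each $a$. For each tuple $(r_1,\dots,r_h)$, the test sample of $a$ takes the value $y_i^{(r_j)}$ at $i\in A_j$ and agrees with $y^a$ outside $A$.

For every $\pi$, each test sample has law $\mu$, and samples of different vectors $a$ are independent. Split $\mathcal A$ into blocks of $M'$ vectors, padding if necessary. Each call to Score uses one block and one tuple, as Lemma 6(c) requires.

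Let $\mathcal G_a$ be the event that Step 2 does not stop, (6) holds for all $i\in A$, and all test samples of $a$ are good. Since $M\ge k$, the second bound in (3) gives $\Pr[\mathcal G_a]\ge1-s^{O(1)}/k$.

**Flagging.** Combine the numbers $\hat Y$ with coefficients $c'_{r_1}\cdots c'_{r_h}$. Because $\sum_rc'_r=0$, only the leading monomial in Lemma 2 survives. By (6), site $u$ contributes

$$
\tilde\lambda_u\,\Delta(Z_u)\,U_u(y^a)\prod_jz_j^a(\pi(d_j)).
$$

The intended term is $\zeta\,\omega_u^\theta\,U_u(y^a)\prod_jz_j^a(\Lambda_{u,j}^\theta)$ if $b_u$ is kept, and zero otherwise. The two agree up to rounding unless $u$ is defective, in which case we replace the actual term by the intended one.

Summing over $\theta$ and using (4), we obtain an approximation to

$$
\zeta\sum_{u:\,b_u\text{ kept}}U_u(y^a)\,\mathbf 1[a\perp b_u].
$$

This quantity is zero if the group has no kept partner of $a$. Otherwise it is at least $n^{-2c_0-1}$, by Lemma 2. Under (5), the error is at most

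$$
|\Theta|\,n^{(c_0+1)h}\cdot2k\,n^{-C}\le n^{-2c_0-2}
$$

plus rounding. Flag the group if the result exceeds $\frac12n^{-2c_0-1}$. Lemma 7 contradicts OVH. ∎

### A.8 Proof of Corollary 3

Breiman's rule chooses each feature with probability at most $|N|^{-1/2}\le n^{-\gamma}$. Every split has two nonempty children, so it separates the extreme training values of its feature. It is therefore $n^{o(1)}$-fair.

A strict decrease in Gini impurity means that the two children have different class frequencies. If their covers are $r$ and $r'$, these frequencies differ by at least $1/(rr')$. Every twig thus has mass at least

$$
\frac{r+r'}{nTrr'}\ge\frac4{Tn^2}.
$$

Every internal node lies on the path to some twig. A tree of depth at most $D$ with $L'$ leaves therefore has at least $(L'-1)/D$ twigs. Fewer than $2^h$ of them have paths with fewer than $h$ nodes.

Consequently, for fixed $h,\delta$ and large $n$, every forest with $L\ge n^\gamma$ is $(h,n^\delta,4/(Tn^2))$-regular. Such a forest also satisfies $(TL)^{1-\varepsilon}\le n^{-\gamma\varepsilon}|F|$. Apply Theorem 1 with $\min\{\gamma\varepsilon,1\}$ in place of $\varepsilon$. ∎

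### A.9 Extensions

**Background SHAP.** Let $f_S(x)$ be the average of $f(x_S,z_{\bar S})$ over a fixed background set of polynomial size. Redefine $\rho_u$ as the fraction of background rows reaching $u$.

The proofs use only additivity over leaves, polynomial-time computability and Lemma 2. In Lemma 2, the leading coefficient is now $\Delta(Z)$ times a sum over coalitions containing $d_1,\dots,d_{h-1}$. Its terms are nonnegative and depend only on the path above $u$ and on $y$ outside $A$. The smallest coalition contributes at least $\rho_us^{-h}$. Both theorems follow.

**Dependent features.** In Theorem 1, let $\mu$ be an efficiently samplable mixture of product distributions, with fairness required under every component. In Lemma 1, draw the component together with the crown, and use it as $\mu$ from then on. The rest of the proof is unchanged.

For the noisy samples of Section 5, the component is determined by the sample before the noise is added. Any split that is $n^{o(1)}$-fair under the marginals remains $n^{o(1)}$-fair in every component.
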